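# The Limits of Unrolled Rate Reduction: What Compression Can Do Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of white-box transformers identifies gradient steps on coding rates with denoising against a low-dimensional Gaussian mixture. We study how far this identification extends to networks of arbitrary depth whose codebooks, precisions and step sizes change from layer to layer. Every network of exact coding-rate gradient steps commutes with orthogonal mixing of the tokens. For $n$ independent Gaussian tokens on $K$ orthogonal $p$-dimensional subspaces spanning $\mathbb R^d$, we compute the price of this symmetry.

Let the noise vanish, and then let $p\to\infty$ with $K$ fixed and $n/d\to\rho$. The best such network leaves a fraction $\rho/2$ of the removable noise if $\rho\le1$, and $1-1/(2\rho)$ if $\rho\ge1$. From Gaussian input, no such network gets asymptotically closer to the mixture in Wasserstein distance than a rescaling does.

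Conversely, for $K,p\ge2$, small compression and expansion steps with nearly orthogonal codebooks approximate every flow having this symmetry. With soft thresholding added, they approximate in probability every flow that commutes with signed permutations of the tokens, and both obstructions disappear. The lower bounds do not apply to networks containing softmax or ReLU operators.

## 1 Introduction

### 1.1 The Compression–Denoising Problem

Yu et al. [1] derive the CRATE transformer from the *sparse rate reduction* $R-R^c-\lambda\|\cdot\|_1$. Here $R$ is the coding rate of a token set, and $R^c$ is its coding rate against a codebook of subspaces.

Their main theorem says that a gradient step on $R^c$ approximately projects slightly noisy tokens onto their subspaces. It concerns one step, the true codebook, and a number of tokens $n$ that is small relative to the dimension $d$. They then propose, as a formal construction, a *structured denoising* process: the gradient flow of $R^c$ with a time-varying codebook, intended to carry a data distribution to a Gaussian mixture.

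One could hope that depth and learned codebooks remove the restrictions of the theorem and justify the process. This leads to our question:

> *What can an arbitrarily long sequence of coding-rate gradient steps compute, and how well can it denoise?*

### 1.2 Review of Existing Approaches

**Compression as denoising.** The correspondence in [1] also underlies the masked autoencoder of [2]. Wang et al. [3] prove a linear denoising rate for attention with a thresholded softmax; see also [4]. Hu, Zou and Xu [5] observe that the attention approximation can increase $R^c$. These works analyze specified updates. We optimize over all networks of exact gradient steps.

**Lower bounds from symmetry.** Small-noise estimation error is governed by dimension [6], a principle recently applied to extensive-rank matrix denoising [7]. Our denoising bounds use the integration by parts behind the van Trees inequality [8]. It is also known that equivariant flows preserve invariant laws [9], and that several mean-field attention dynamics preserve Gaussians [10]. We quantify the resulting loss for the model of [1], with matching constructions.

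**Networks as control systems.** Universality results for residual networks and transformers often use nonlinear tokenwise layers with free affine parameters [11, 12]. Interpolation of finite data sets has been studied for generic equivariant systems [13] and for self-attention [14]. In our setting every layer must improve its coding-rate objective, so its direction cannot simply be reversed.

We use the saturation method of Jurdjevic and Kupka [15], Lie-bracket approximation as in [16], and shears in the manner of Andersén and Lempert [17]. A recent preprint [18] concerns Lie generation by linear attention, whose vector fields are cubic. We have not compared its statements with ours, and claim no priority for the passage from cubic to general equivariant fields (Step 4 of Appendix B.2).

### 1.3 Goals and Contributions of This Work

- In Section 2 we prove two lower bounds that hold at every depth in the independent-token model of [1]. The denoising bound has one version for all noise levels and one for small noise. An explicit network attains the latter to within a fraction $1/(4p)$ of the removable noise. The bound on transforming Gaussian input is asymptotically exact for fixed $K$.
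- In Section 3 we characterize the closure of incremental coding-rate networks with layerwise codebooks and precisions. Among flows, token symmetry is the only obstruction. We then show that the proximal step of the $\ell^1$ term overcomes both lower bounds.

All proofs are in Appendices A and B.

## 2 Lower Bounds via Token Symmetry

**Notation.** Throughout, $K,p,n\ge2$ and $d=Kp$. Tokens are the columns of $Z\in\mathbb R^{d\times n}$. We write $Z^*$ for the transpose, $\|\cdot\|$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. A *codebook* $U=(U_1,\dots,U_K)$ consists of $d\times p$ matrices with orthonormal columns. It is *orthogonal* if $U_j^*U_k=0$ for $j\ne k$.

### 2.1 Rate Networks and Their Symmetry

The coding rates are
$$
R_\alpha(Z)=\tfrac12\log\det(I+\alpha ZZ^*),\qquad
R^c_\beta(Z\mid U)=\sum_{k=1}^K R_\beta(U_k^*Z).
$$
In [1], a precision $\varepsilon$ determines $\alpha=d/(n\varepsilon^2)$ and $\beta=p/(n\varepsilon^2)$. A **rate network** is a finite composition of layers
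$$
Z\mapsto Z-\kappa\nabla R^c_\beta(Z\mid U)+\kappa'\nabla R_\alpha(Z),\tag{1}
$$
each with its own codebook, $\alpha,\beta>0$ and $\kappa,\kappa'\in\mathbb R$.

Both rates depend only on $ZZ^*$. Hence every rate network is *$O(n)$-equivariant*:
$$
F(ZO)=F(Z)O\qquad\text{for all }O\in O(n).\tag{2}
$$
The same holds for the structured denoising and diffusion ODEs of [1]. It remains true if one uses Neumann approximations of the gradients, or inserts maps $Z\mapsto MZ$ between layers.

**Signal model.** We use the model of [1, Appendix B.3]. Fix an orthogonal codebook $U$. The columns of $X$ are $x_i=U_{s_i}a_i$, with $s_i$ uniform on $\{1,\dots,K\}$ and $a_i\sim\mathcal N(0,I_p/p)$, all independent. Let $n_k$ count the tokens with label $k$. We observe
$$
Z=X+\tau W,\tag{3}
$$
where $W$ is an independent standard Gaussian matrix. In the notation of [1], $\tau^2=\sigma^2/d$.

### 2.2 Denoising against the Gaussian Mixture

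Write
$$
\operatorname{err}_\tau(F)=\frac1n\mathbb E\|F(Z)-X\|^2,\qquad e_\tau(q)=\frac{\tau^2q}{1+\tau^2q}.
$$
The best scalar multiple of $Z$ has error $e_\tau(d)$. An oracle that knows the labels has error $e_\tau(p)$. As $\tau\to0$, projecting each token onto its nearest subspace matches the oracle to first order, by dominated convergence. Thus $d-p$ of the $d$ noise dimensions per token are removable.

Define
$$
\gamma=\Big(1-\frac1K\Big)\frac{n-1}{d},\qquad
\phi=\frac{K}{2np}\,\mathbb E\big[n_1n_2-(n_1-p)_+(n_2-p)_+\big].
$$

**Theorem 1.** *Consider the model (3), and let $F$ range over all Borel maps satisfying (2).*

*(a) For every $\tau>0$,*
$$
\inf_F\operatorname{err}_\tau(F)\ge e_\tau\Big(p+(d-p)\frac{\gamma}{\gamma+3}\Big).
$$

*(b) At fixed dimensions,*
$$
\liminf_{\tau\to0}\ \inf_F\ \tau^{-2}\operatorname{err}_\tau(F)\ge p+(d-p)\phi .
$$

*(c) Let $F_L$ consist of $L$ layers (1) with the true codebook, $\alpha=\beta=1$ and $\kappa=\kappa'=1/5$. Then*
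$$
\lim_{L\to\infty}\lim_{\tau\to0}\tau^{-2}\operatorname{err}_\tau(F_L)\le p+(d-p)\Big(\phi+\frac1{4p}\Big).
$$
*If $n\le p$, the limit equals $p+(d-p)\phi$.*

For $n\le2p+1$ we have $\phi=(n-1)/(2d)$. If $K$ is fixed, $p\to\infty$ and $n/d\to\rho\in(0,\infty)$, then $n_k/p\to\rho$ in $L^2$, so
$$
\phi\longrightarrow\begin{cases}\rho/2,&\rho\le1,\\[2pt] 1-1/(2\rho),&\rho\ge1.\end{cases}
$$

The condition $n\ll d$ is therefore necessary for compression to remove almost all of the removable noise, whatever the depth. At the CRATE-Base dimensions $(d,K,n)=(768,12,196)$ we have $\phi\approx0.127$, so the small-noise error is at least about $2.4$ times the optimum. Part (a) also gives $\operatorname{err}_\tau(F)\ge\frac{\gamma}{\gamma+3}e_\tau(d)$. For $n\gg d$, no rate network improves appreciably on scalar shrinkage at any noise level.

**Remark (Compression against the true codebook alone).** Suppose every layer uses the true codebook and has $\kappa'=0$, as in the theorem of [1]. The network then commutes with a separate token rotation in each head. In the limit above, the lower bound on the remaining fraction rises to $\min(\rho,1)$; see Appendix A.1.

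### 2.3 Transforming a Distribution into the Gaussian Mixture

Equivariant maps preserve right-$O(n)$-invariance of a law. Such laws include those with i.i.d. centered Gaussian tokens of any covariance, and all mixtures of these laws.

**Theorem 2.** *Let $X$ follow the signal model. Let $Y$ have finite second moment and satisfy $YO\overset d=Y$ for all $O\in O(n)$. Under every coupling of $X$ and $Y$,*
$$
\frac1n\mathbb E\|Y-X\|^2\ge1-\min(\theta_1^2,\theta_2^2),
$$
*where*
$$
\theta_1=\sqrt{\frac1K+\frac1n}+2\Big(\frac{6K}n+\frac4p\Big)^{1/4},\qquad
\theta_2^2=\sqrt{3K}\Big(\frac1K+\frac3n\Big).
$$
*The matrix $Y=W/(K\sqrt p)$ has a coupling with $X$ of cost $1-1/K$. Hence, for fixed $K$ and $n,p\to\infty$, the infimum over all such $Y$ and all couplings tends to $1-1/K$.*

For comparison, the zero matrix has cost $1$. At the CRATE-Base dimensions the lower bound exceeds $0.4$.

The limit requires no relation between $n$ and $d$. Even when $n\ll d$, where compression does denoise locally, structured denoising cannot carry Gaussian input to the signal model.

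**Remark (Scope of the lower bounds).** Softmax, ReLU, tokenwise normalization and positional encodings all break (2). Theorems 1 and 2 therefore constrain the gradient dynamics from which CRATE is derived, and not the implemented network. They also use the independence of the labels, which is assumed in the theorem of [1] but not in its general modeling framework.

## 3 Universality via Incremental Compression and Sparsification

The lower bounds use only (2). We now show that, among flows, there is no further obstruction, even for a much smaller class of networks.

Fix $0<\nu\le1/3$. A rate network is **$\nu$-incremental** if every layer is of one of two kinds:

- *compression*, with $\kappa'=0$, $0<K\kappa\beta\le\nu$, and $\|U_j^*U_k\|_{\rm op}\le\nu$ for $j\ne k$;
- *expansion*, with $\kappa=0$ and $0<\kappa'\alpha\le\nu$.

By [1, Appendix A.2],
$$
\|\nabla^2R_\alpha(Z)\|_{\rm op}\le9\alpha/4\quad\text{for every matrix }Z.\tag{4}
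$$
Thus a compression layer never increases its $R^c_\beta$, and an expansion layer never decreases its $R_\alpha$. A **sparse $\nu$-incremental network** may also use entrywise soft thresholding $S_\lambda$ with $0<\lambda\le\nu$. This is the proximal map of $\lambda\|\cdot\|_1$.

For a group $G\subseteq O(n)$, a **$G$-equivariant flow** is the everywhere-defined time-one map of an equation $\dot Z=V_t(Z)$. Here $V$ is jointly continuous, locally Lipschitz in $Z$ uniformly in $t$, and satisfies $V_t(ZO)=V_t(Z)O$ for $O\in G$. Let $B_n$ be the group of signed permutation matrices.

**Theorem 3.** *Let $K,p\ge2$ and $0<\nu\le1/3$.*

*(a) Every $\nu$-incremental rate network is an $O(n)$-equivariant flow. Every $O(n)$-equivariant flow is a limit of such networks, uniformly on compact sets.*

*(b) Every sparse $\nu$-incremental network is $B_n$-equivariant. Every $B_n$-equivariant flow is a limit of such networks in probability, under any absolutely continuous input law.*

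**Corollary 4.** *In the model (3), sparse $\nu$-incremental networks approximate in probability:*

1. *the Bayes denoiser $Z\mapsto\mathbb E[X\mid Z]$, for each $\tau>0$;*
2. *a map sending $W$ to a matrix with exactly the law of $X$.*

*If outputs are projected onto sufficiently large Frobenius balls, both approximations hold in mean square.*

Projection onto a ball satisfies (2), so it does not help rate networks evade Theorems 1 and 2. The separation is due to the sparsity step. This gives a precise form to the thesis of [1] that rate reduction and sparsity need to be combined.

**Remark (What layerwise improvement certifies).** Suppose we know that every layer improves its own coding-rate objective against a nearly orthogonal codebook. By Theorem 3(a), the whole network may still approximate any equivariant flow. A stronger interpretation must also restrict the depth, or the way the parameters vary between layers.

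## 4 Conclusions and Open Directions

Incremental coding-rate networks have the same closure as $O(n)$-equivariant flows. On the independent-token mixture, this symmetry leaves a denoising error governed by $n/d$. It also prevents generation of the mixture from Gaussian input. Soft thresholding removes both limitations.

Theorem 3 gives no bound on depth. Its proof uses variable precisions and slightly non-orthogonal codebooks, and we do not know whether either is necessary. The exact optimal error of equivariant denoisers at fixed positive noise also remains open.

---

## Appendix A. Technical Details for Section 2

### A.1 Companion to Section 2.2

**Proof of Theorem 1(a).** We may assume that $F(Z)$ is square integrable. Let $P$ be the projection on $\mathbb R^{d\times n}$ that projects column $i$ onto the range of $U_{s_i}$. Put $\Omega_{ij}=e_je_i^*-e_ie_j^*$ and
$$
Q\Delta=\sum_{i<j}\langle\Delta,X\Omega_{ij}\rangle X\Omega_{ij}.
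$$
We claim that
$$
\mathbb E\langle F(Z),PW/\tau-pX\rangle=0,\qquad
\mathbb E\langle F(Z),QW/\tau-(n-1)X\rangle=0.\tag{5}
$$

Given the labels, $PW/\tau-pX$ and $Z$ are jointly Gaussian and centered, with cross-covariance $P-P=0$. They are therefore independent, which proves the first identity.

For the second, let $m(X)=\mathbb E_WF(X+\tau W)$. This Gaussian convolution is smooth and equivariant. Differentiating $m(Xe^{t\Omega_{ij}})=m(X)e^{t\Omega_{ij}}$ at $t=0$ gives
$$
\tau^{-1}\mathbb E_W\big[F(Z)\langle W,X\Omega_{ij}\rangle\big]=m(X)\Omega_{ij}.
$$
Take the inner product with $X\Omega_{ij}$ and sum, using $\sum_{i<j}\Omega_{ij}\Omega_{ij}^*=(n-1)I$. This proves (5).

Let $M$ be a linear combination of $P$ and $Q$ with constant coefficients. Set $T=\mathbb E\operatorname{tr}M/n$ and $S=\mathbb E\operatorname{tr}M^2/n$. We have $\operatorname{tr}P=np$ and $\mathbb E\operatorname{tr}Q=n(n-1)$. So by (5), $\Psi=MW/\tau-TX$ satisfies
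$$
\mathbb E\langle F(Z)-X,\Psi\rangle=nT,\qquad \mathbb E\|\Psi\|^2=n(S/\tau^2+T^2).
$$
Cauchy–Schwarz yields
$$
\operatorname{err}_\tau(F)\ge e_\tau(T^2/S).\tag{6}
$$

It remains to choose $M$. The operator $Q$ is unchanged if the $e_i$ are replaced by an orthonormal eigenbasis of $\Gamma=X^*X$. In that basis the matrices $X\Omega_{ij}$ are mutually orthogonal, with squared norms $\lambda_i(\Gamma)+\lambda_j(\Gamma)$. Hence
$$
\operatorname{tr}Q^2=(n-2)\operatorname{tr}\Gamma^2+(\operatorname{tr}\Gamma)^2.
$$
Since $\mathbb E|x_i|^4=1+2/p$ and $\mathbb E\langle x_i,x_j\rangle^2=1/d$ for $i\ne j$,
$$
\mathbb E\operatorname{tr}Q^2=n(n-1)\Big(2+\frac2p+\frac{n-2}d\Big).
$$
Only pairs with equal labels contribute to $\operatorname{tr}(PQ)$, so $\mathbb E\operatorname{tr}(PQ)=n(n-1)/K$. For $Q'=Q-\frac{n-1}dP$ it follows that
$$
\mathbb E\operatorname{tr}(PQ')=0,\qquad \mathbb E\operatorname{tr}Q'=n(n-1)(1-1/K),
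$$
$$
\mathbb E\operatorname{tr}Q'^2=n(n-1)(2+2/p-1/d+\gamma)\le n(n-1)(3+\gamma).
$$
Take $M=P+\frac{1-1/K}{3+\gamma}Q'$. Then $S\le T=p+(d-p)\gamma/(\gamma+3)$, and (6) finishes the proof. ∎

For the remaining parts, condition on the labels. After changing basis and sorting the tokens, $X=\operatorname{diag}(A_1,\dots,A_K)$ with $A_k\in\mathbb R^{p\times n_k}$. Each $A_k$ has full rank almost surely. Put
$$
D=np+\sum_{j<k}\big[n_jn_k-(n_j-p)_+(n_k-p)_+\big].
$$
Averaging over the labels gives $\mathbb ED/n=p+(d-p)\phi$.

**Proof of Theorem 1(b).** By (2) and the invariance of $W$, the error is unchanged if the signal is replaced by
$$
\Phi(\theta)=XO,\qquad \theta=(A_1,\dots,A_K,O)\in\mathbb R^{np}\times O(n),
$$
where $O$ is an independent Haar matrix. The law of $\theta$ has a smooth positive density $\pi$. Let $\Theta$ be the open set of full measure on which all $A_k$ have full rank.

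*The differential of $\Phi$ has rank $D$ on $\Theta$.* It suffices to check this at $O=I$. Variations of the $A_k$ fill the diagonal blocks and contribute $np$. A skew matrix $\Omega$ changes blocks $(j,k)$ and $(k,j)$ by
$$
(A_j\Omega_{jk},\,-A_k\Omega_{jk}^*).
$$
As a function of $\Omega_{jk}\in\mathbb R^{n_j\times n_k}$, this has kernel $\ker A_j\otimes\ker A_k$, of dimension $(n_j-p)_+(n_k-p)_+$. Summing over pairs gives $D$.

*Integration by parts.* Let $\Pi(\theta)$ project onto the range of $d\Phi$. For an orthonormal basis $(E_l)$ of $\mathbb R^{d\times n}$, the pseudoinverse defines smooth vector fields $v_l=(d\Phi)^\dagger E_l$ on $\Theta$. Fix $\chi\in C_c^\infty(\Theta)$ with $0\le\chi\le1$, and let $g_\tau$ be the density of $\tau W$.

For fixed $y$, the divergence of
$$
\chi\pi\,\langle F(y)-\Phi,E_l\rangle\,g_\tau(y-\Phi)\,v_l
$$
integrates to zero over $\Theta$. Integrating in $y$ and summing over $l$ gives
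$$
D\,\mathbb E\chi=\mathbb E\big\langle F(\Phi+\tau W)-\Phi,\ b+\chi\Pi W/\tau\big\rangle,
\qquad b=\sum_l\frac{\operatorname{div}(\chi\pi v_l)}{\pi}E_l .
$$
The function $b$ is bounded and depends on neither $F$ nor $\tau$. Therefore
$$
\tau^{-2}\,\mathbb E\|F(\Phi+\tau W)-\Phi\|^2\ge\frac{(D\,\mathbb E\chi)^2}{(\sqrt D+\tau\sup\|b\|)^2}.
$$
Average over the finitely many label vectors, let $\tau\to0$, and then let $\mathbb E\chi\to1$. ∎

For the remark following Theorem 1, apply the same proof with an independent Haar matrix for each head. Each off-diagonal block $(j,k)$ now contributes $\min(n_j,p)\,n_k$ to the rank. The expected sum over $j\ne k$, divided by $n(d-p)$, tends to $\min(\rho,1)$.

**Proof of Theorem 1(c).** The network is gradient descent with step $1/5$ on $J=R_1^c-R_1$. Write $I+ZZ^*=B+N$, where $B$ is the block-diagonal part. Since $\operatorname{tr}(B^{-1}N)=0$,
$$
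J(Z)=-\tfrac12\log\det(I+B^{-1/2}NB^{-1/2})=\tfrac14\|B^{-1/2}NB^{-1/2}\|^2+O(\|N\|^3).
$$
At $Z=X$ we have $N=0$. Hence $\nabla J(X)=0$, and $H=\nabla^2J(X)$ is positive semidefinite with $\ker H=\ker dN(X)$.

By (4) and the orthogonality of the codebook, $\|\nabla^2J\|_{\rm op}\le9/2$ everywhere. So $F_L$ is globally Lipschitz, fixes $X$, and has derivative $(I-H/5)^L$ there. Dominated convergence gives
$$
\lim_{L\to\infty}\lim_{\tau\to0}n\tau^{-2}\operatorname{err}_\tau(F_L)
=\lim_{L\to\infty}\mathbb E\operatorname{tr}(I-H/5)^{2L}=\mathbb E\dim\ker H .
$$

Block $(j,k)$ of $dN(X)[\Delta]$ is $\Delta_{jk}A_k^*+A_j\Delta_{kj}^*$. Its possible values are the $p\times p$ matrices that vanish, as bilinear forms, on $(\operatorname{im}A_j)^\perp\times(\operatorname{im}A_k)^\perp$.

Put $x=n_j-p$, $y=n_k-p$ and $x_-=(-x)_+$. The pair $j<k$ contributes
$$
p(n_j+n_k)-p^2+x_-y_-=n_jn_k-x_+y_++(x_+y_-+x_-y_+)
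$$
to $\dim\ker H$, while the diagonal blocks contribute $np$. The last bracket vanishes if $n\le p$, and is always at most $(n_j-n_k)^2/4$. Since $\mathbb E(n_j-n_k)^2=2n/K$,
$$
\mathbb E\dim\ker H\le\mathbb ED+\frac{(K-1)n}4=\mathbb ED+\frac{n(d-p)}{4p}.\qquad∎
$$

### A.2 Companion to Section 2.3

**Proof of Theorem 2.** Put $y^2=\mathbb E\|Y\|^2$. It suffices to prove
$$
\mathbb E\langle X,Y\rangle\le\theta_j\sqrt n\,y\qquad(j=1,2),
$$
because $n+y^2-2\theta_j\sqrt n\,y\ge n(1-\theta_j^2)$.

Write $X_k=U_k^*X$, $Y_k=U_k^*Y$ and $\ell_{ki}=|X_ke_i|$. For $v$ uniform on the unit sphere of $\mathbb R^n$ and $M\succeq0$,
$$
\mathbb E\,v^*Mv=\frac{\operatorname{tr}M}n,\qquad
\mathbb E(v^*Mv)^2=\frac{(\operatorname{tr}M)^2+2\operatorname{tr}M^2}{n(n+2)}.\tag{7}
$$
In any expectation involving $Y$ alone, we may replace $Y$ by $YO$ with $O$ Haar, and then use (7).

*The bound $\theta_1$.* Fix $m>0$. Split the singular value decomposition as $Y_k=H_k+T_k$, where $H_k$ retains the singular values exceeding $\|Y_k\|/\sqrt m$. This splitting is equivariant. The nuclear norm of $H_k$ is at most $\sqrt m\|Y_k\|$.

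Let $\mu_k=\|T_k\|/\sqrt n$. From $(\sqrt t-\mu)^2\le(t-\mu^2)^2/\mu^2$ and (7) we obtain
$$
\mathbb E\sum_i(|T_ke_i|-\mu_k)^2\le2\,\mathbb E\|T_k\|_{\rm op}^2\le\frac2m\mathbb E\|Y_k\|^2,
$$
where the event $T_k=0$ contributes nothing. Pointwise,
$$
\langle X,Y\rangle\le\sum_k\frac{\|Y_k\|}{\sqrt n}\sum_i\ell_{ki}
+\sum_{k,i}\ell_{ki}\big||T_ke_i|-\mu_k\big|
+\sqrt m\sum_k\|X_k\|_{\rm op}\|Y_k\| .
$$

By independence of the tokens, $\mathbb E(\sum_i\ell_{ki})^2\le n/K+n^2/K^2$. The operator norm of a standard Gaussian $p\times q$ matrix has mean at most $\sqrt p+\sqrt q$ [19, Theorem 7.3.1]. Its variance is at most $1$, by the Gaussian Poincaré inequality. Hence
$$
\sum_k\mathbb E\|X_k\|_{\rm op}^2\le n\delta,\qquad\delta=3K/n+2/p.
$$
Applying Cauchy–Schwarz to each of the three terms gives
$$
\mathbb E\langle X,Y\rangle\le\sqrt n\,y\Big(\sqrt{1/K+1/n}+\sqrt{2/m}+\sqrt{m\delta}\Big).
$$
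Choose $m=\sqrt{2/\delta}$.

*The bound $\theta_2$.* Set $\omega_{ki}=\sqrt n|Y_ke_i|/\|Y_k\|$, or $0$ if $Y_k=0$. By (7), $\mathbb E\omega_{ki}^4\le3$. The first three moments of $\ell_{ki}^{4/3}$ are at most $1/K$, $2/K$ and $2/K$. Therefore
$$
\mathbb E\Big(\frac1n\sum_i\ell_{ki}^{4/3}\Big)^3\le\frac1{K^3}+\frac6{K^2n}+\frac2{Kn^2}\le\frac1K\Big(\frac1K+\frac3n\Big)^2.
$$
Let $c_k=\frac1n\sum_i\ell_{ki}\omega_{ki}$. Hölder's inequality with exponents $4/3$ and $4$, followed by Cauchy–Schwarz, gives
$$
\mathbb Ec_k^2\le\sqrt{3/K}\,(1/K+3/n).
$$
Finally $\langle X,Y\rangle\le\sqrt n\sum_kc_k\|Y_k\|$, and Cauchy–Schwarz gives the claim.

*The upper bound.* Couple $x_i=U_{s_i}U_{s_i}^*w_i/\sqrt p$ with $y_i=w_i/(K\sqrt p)$. Then $\mathbb E|x_i-y_i|^2=1-2/K+1/K=1-1/K$. ∎

## Appendix B. Technical Details for Section 3

### B.1 Auxiliary Lemmas

Let $\mathcal S$ be a set of continuous maps of $\mathbb R^{d\times n}$ that contains the identity and is closed under composition. Its locally uniform closure $\overline{\mathcal S}$ is also closed under composition.

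Let $\mathcal C$ consist of the continuous vector fields $V$ such that, for every compact set $\mathcal K$,
$$
\inf_{F\in\mathcal S}\ \sup_{Z\in\mathcal K}\|F(Z)-Z-tV(Z)\|=o(t)\qquad(t\downarrow0).
$$
Put $\mathcal L=\mathcal C\cap(-\mathcal C)$. We write $V(h)$ for the derivative of $h$ along $V$, and $[V,V']=V(V')-V'(V)$.

The first lemma collects standard saturation rules.

**Lemma 5.**

1. *$\mathcal C$ is a convex cone, closed under locally uniform limits. It also contains every continuous pointwise limit of a locally uniformly bounded sequence in $\mathcal C$.*
2. *Suppose $V_t\in\mathcal C$ for all $t$, with the regularity required in Section 3. On any compact set of initial points whose trajectories exist, its flow is a uniform limit of maps in $\mathcal S$.*
3. *If $\psi$ is a diffeomorphism with $\psi^{\pm1}\in\overline{\mathcal S}$, then $\mathcal C$ is invariant under the pullback $\psi^\#V=(d\psi)^{-1}V\circ\psi$.*
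4. *The bracket of two smooth fields in $\mathcal L$ belongs to $\mathcal L$.*

*Proof.* (1) Composing approximations of $\mathrm{id}+tV$ and $\mathrm{id}+tV'$ gives $\mathrm{id}+t(V+V')+o(t)$. Positive scaling and locally uniform closure are immediate. Bounded pointwise convergence implies weak convergence in $C(\mathcal K)$. By Mazur's lemma, convex combinations then converge uniformly on $\mathcal K$.

(2) First let the field be autonomous. Use $N$ Euler steps, each approximated to within $o(1/N)$ on a compact neighborhood of the trajectories, and apply Gronwall's inequality. Then approximate a time-dependent field by one that is piecewise constant in time.

(3) We have $\psi^{-1}\circ(\mathrm{id}+tV+o(t))\circ\psi=\mathrm{id}+t\psi^\#V+o(t)$ on compact sets.

(4) The commutator of the two flows at time $\sqrt t$ is $\mathrm{id}\pm t[V,V']+O(t^{3/2})$ on compact sets, with the sign set by their order. Apply (2). ∎

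Let $\mathsf E(Z)=Z$. For homogeneous polynomials $h,h'$ and a homogeneous polynomial field $V$,
$$
[h\mathsf E,h'\mathsf E]=(\deg h'-\deg h)hh'\mathsf E,\qquad
[h\mathsf E,V]=(\deg V-1)hV-V(h)\mathsf E.\tag{8}
$$
For a compact group $G\subseteq O(n)$, put
$$
\operatorname{Fix}(Z)=\{Y:\ YO=Y\text{ whenever }O\in G\text{ and }ZO=Z\}.
$$

**Lemma 6.** *Let $\mathcal A$ be a unital algebra generated by homogeneous $G$-invariant polynomials. Let $\mathcal V\subset\mathcal L$ consist of homogeneous $G$-equivariant polynomial fields of degree greater than one. Suppose that:*

- *$\mathcal A$ separates $G$-orbits, and $h\mathsf E\in\mathcal L$ for all $h\in\mathcal A$;*
- *$V(\mathcal A)\subseteq\mathcal A$ for all $V\in\mathcal V$;*
- *the values $\{V(Z):V\in\mathcal V\}$ span $\operatorname{Fix}(Z)$ for every $Z$.*

*Then $\mathcal L$ contains all continuous $G$-equivariant fields.*

*Proof.* By (8), $hV\in\mathcal L$ for $h\in\mathcal A$ and $V\in\mathcal V$. By Stone–Weierstrass, this extends to all continuous invariant $h$.

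Let $V'$ be continuous and equivariant, and let $\eta>0$. At each $Z$ we have $V'(Z)\in\operatorname{Fix}(Z)$, so some $V\in\operatorname{span}\mathcal V$ agrees with $V'$ there. The open set $\{\|V-V'\|<\eta\}$ is invariant. Cover a closed ball centered at $0$ by finitely many such sets, and combine the corresponding fields with an invariant partition of unity. The result lies in $\mathcal L$ and is within $\eta$ of $V'$ on the ball. ∎

### B.2 Proof of Theorem 3(a)

By (4), an incremental layer has the form $\mathrm{id}+V$, with $V$ smooth, equivariant and $\frac34$-Lipschitz. The maps $\mathrm{id}+tV$, $0\le t\le1$, form a path of equivariant diffeomorphisms. Concatenating these paths, with a smooth change of time, proves the first claim.

For the converse, let $\mathcal S$ be the set of $\nu$-incremental rate networks. By Lemma 5(2), it suffices to show that $\mathcal L$ contains every continuous $O(n)$-equivariant field. We start from the fact that $\nabla R_\alpha$ and the admissible fields $-\nabla R^c_\beta$ belong to $\mathcal C$.

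Let $r_1,\dots,r_d\in\mathbb R^n$ be the rows of $Z$. We write $f\partial_i$ for the field whose $i$th row is $f$ and whose other rows vanish. Note that $d\ge4$.

**Step 1: linear fields.** Divide the gradients by $\alpha$ and $\beta$, and let these tend to zero. This puts $\mathsf E$ and $-\sum_kU_kU_k^*Z$ in $\mathcal C$. An orthogonal codebook shows that $\mathsf E\in\mathcal L$.

For an admissible codebook that is not orthogonal, $S=\sum_kU_kU_k^*-I$ is symmetric, traceless and nonzero. Rotating the codebook puts $-OSO^*Z$ in $\mathcal C$ for all $O\in O(d)$. The conjugates of $S$ by the $d$ cyclic shifts of its eigenbasis sum to zero, so all these fields lie in $\mathcal L$.

Subtract two conjugates that differ by swapping unequal eigenvalues. This gives $uu^*-vv^*$ for any orthonormal pair $u,v$. Together with $I$, these matrices span the symmetric matrices, whose commutators span the skew matrices. Hence $\mathcal L$ contains all fields $Z\mapsto MZ$.

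It follows that $GL^+(d)\subset\overline{\mathcal S}$. Conjugation by $O(d)$ preserves $\mathcal S$ itself. Therefore $\mathcal C$ is invariant under pullback by all of $GL(d)$.

**Step 2: cubic fields.** Use the coordinate codebook, and write $i\sim j$ when $i$ and $j$ lie in the same block. Subtract the linear terms from the gradients, divide by $\beta^2$ or $\alpha^2$, and pass to the limit. We obtain
$$
V_c=\sum_{i\sim j}\langle r_i,r_j\rangle r_j\partial_i\in\mathcal C,\qquad
V_e=-\sum_{i,j}\langle r_i,r_j\rangle r_j\partial_i\in\mathcal C.
$$

Let $u$ be a unit vector, and let $M$ have rank $d-1$ with $Me_1=0$ and $u^*M=0$. The matrix $g_s=M+sue_1^*$ has inverse $M^\dagger+s^{-1}e_1u^*$. Hence
$$
|s|\,g_s^\#V_c\longrightarrow\pm\big(u^*V_c(MZ)\big)\partial_1\qquad(s\to0^\pm).
$$
This field lies in $\mathcal L$. By closure, the rank condition on $M$ can be dropped.

Take $u=(e_1+e_d)/\sqrt2$, and let $MZ$ have rows $x,y,0,\dots,0,-x$, where $x,y$ are linear combinations of $r_2,\dots,r_d$. Since $1\sim2$ and $1\not\sim d$, we get $\langle x,y\rangle y\,\partial_1\in\mathcal L$.

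Polarizing in $y$ gives $N(x;y,z)\partial_1\in\mathcal L$, where $N(x;y,z)=\langle x,y\rangle z+\langle x,z\rangle y$. We have
$$
N(x;y,z)+N(y;x,z)-N(z;x,y)=2\langle x,y\rangle z .
$$
Permuting coordinates, we conclude that
$$
\langle r_a,r_b\rangle r_c\,\partial_i\in\mathcal L\qquad\text{whenever }i\notin\{a,b,c\}.\tag{9}
$$

For $i\ne a$ define
$$
\mathsf A_a^i=|r_a|^2r_i\partial_i,\qquad
\mathsf B_a^i=\langle r_a,r_i\rangle r_a\partial_i,\qquad
\mathsf D_a=|r_a|^2r_a\partial_a .
$$
For distinct $a,i,j$, the following brackets lie in $\mathcal L$ by (9):
$$
\begin{aligned}
[r_i\partial_j,\ |r_a|^2r_j\partial_i]&=\mathsf A_a^i-\mathsf A_a^j,\\
[r_i\partial_j,\ \langle r_a,r_j\rangle r_a\partial_i]&=\mathsf B_a^i-\mathsf B_a^j,\\
[r_i\partial_a,\ |r_a|^2r_a\partial_i]&=\mathsf A_a^i+2\mathsf B_a^i-\mathsf D_a.
\end{aligned}\tag{10}
$$
Thus, modulo $\mathcal L$ and for any choices $i(a)\ne a$,
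$$
V_c\equiv\sum_a\big(\mathsf A_a^{i(a)}+(p+1)\mathsf B_a^{i(a)}\big),\qquad
V_e\equiv-\sum_a\big(\mathsf A_a^{i(a)}+(d+1)\mathsf B_a^{i(a)}\big).
$$
Pullback by a diagonal matrix $g$ multiplies the $a$th summand by $g_{aa}^2$, so we can isolate each summand in a limit. For all $i\ne a$ we get
$$
\mathsf A_a^i+(p+1)\mathsf B_a^i\in\mathcal C,\qquad-\mathsf A_a^i-(d+1)\mathsf B_a^i\in\mathcal C.\tag{11}
$$

**Step 3: reversing the two remaining directions.** Let $V_1,V_2$ be the fields (11) for $(a,i)=(3,1)$, and put $s=|r_3|^2$. We show that $-V_1,-V_2\in\mathcal C$.

We have $[f(r_3)\partial_1,\ s\,r_1\partial_2]=sf(r_3)\partial_2$. By induction, exchanging rows $1$ and $2$ at each stage, $q(s)r_3\partial_2\in\mathcal L$ for every polynomial $q$. Its flow is $r_2\mapsto r_2+tq(s)r_3$.

Pull back the fields (11) for $(a,i)=(2,1)$ by this flow, divide by $t^2$, and let $t\to\infty$. This gives $q(s)^2V_j\in\mathcal C$. By Weierstrass approximation,
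$$
h(s)V_j\in\mathcal C\quad\text{for every continuous }h\ge0\text{ and }j=1,2.\tag{12}
$$

A positive combination of $V_1$ and $V_2$ cancels the $\mathsf B$ terms:
$$
(d+1)V_1+(p+1)V_2=(d-p)\,s\,r_1\partial_1 .
$$
Fix $j\in\{1,2\}$ and $\eta>0$. For $0<\delta\le1$, define
$$
\begin{aligned}
N_\delta&=\frac{(d+1)V_1+(p+1)V_2}{\delta+\eta s}-\frac{V_j}{1+\eta s}-\frac{d-p}\eta r_1\partial_1\\
&=-\frac{V_j}{1+\eta s}-\frac{d-p}{\eta}\,\frac{\delta}{\delta+\eta s}\,r_1\partial_1 .
\end{aligned}
$$
In the first line the total coefficients of $V_1$ and $V_2$ are nonnegative. So $N_\delta\in\mathcal C$, by (12) and Step 1. The second line shows that $N_\delta$ is locally uniformly bounded. It also shows that, as $\delta\to0$, $N_\delta$ converges to $N=-V_j/(1+\eta s)$ wherever $r_3\ne0$.

To remove the exceptional set, let $\mu$ be a probability measure on $GL(d)$ with a continuous, compactly supported density. If $Z\ne0$, the third row of $gZ$ is nonzero for almost every $g$. At $Z=0$ all these fields vanish. Hence
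$$
\int g^\#N_\delta\,d\mu(g)\longrightarrow\int g^\#N\,d\mu(g)
$$
at every point, with locally uniform bounds. By Lemma 5(1), the limit lies in $\mathcal C$.

Concentrate $\mu$ at the identity, and then let $\eta\to0$. This gives $-V_j\in\mathcal C$. Since $p\ne d$, permutations and (10) now put all of $\mathsf A_a^i$, $\mathsf B_a^i$ and $\mathsf D_a$ in $\mathcal L$.

**Step 4: all equivariant fields.** Write $\omega_a=|r_a|^2$ and $\mathsf E_i=r_i\partial_i$. Step 3 gives $\omega_a\mathsf E_i\in\mathcal L$ for all $a,i$. Summing over $i$ gives $\omega_a\mathsf E\in\mathcal L$. Summing over $a$ and rotating gives $\|Z\|^2SZ\in\mathcal L$ for every symmetric $S$. Moreover,
$$
[\omega_1\mathsf E,\omega_2\mathsf E_2]-[\omega_2\mathsf E,\omega_1\mathsf E_2]=2\omega_1\omega_2\mathsf E.
$$
By $GL(d)$-invariance and closure, $\mathcal L$ contains $|Z^*u|^2\mathsf E$ and $|Z^*u|^2|Z^*v|^2\mathsf E$ for all $u,v$. Hence it contains $h\mathsf E$ for every polynomial $h$ of degree at most two in the entries of $ZZ^*$. The first identity in (8) extends this to all degrees.

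Apply Lemma 6 with $G=O(n)$ and $\mathcal A$ the polynomials in $ZZ^*$, which separate orbits. Let $\mathcal V$ consist of the fields $\|Z\|^2SZ$ and their pairwise brackets. These have the form $M(ZZ^*)Z$ with $M$ polynomial, so they preserve $\mathcal A$.

Here $\operatorname{Fix}(Z)=\{MZ:M\in\mathbb R^{d\times d}\}$. At a given $Z$, the bracket of the fields for $S$ and $S'$ equals $\|Z\|^4(S'S-SS')Z$ plus multiples of $SZ$ and $S'Z$. The spanning condition therefore holds, and Lemma 6 completes the proof. ∎

### B.3 Proof of Theorem 3(b) and Corollary 4

Soft thresholding acts entrywise and is odd, so it is $B_n$-equivariant.

Let $\mathcal M$ be the closure of the sparse $\nu$-incremental networks under convergence in standard Gaussian probability. This convergence implies convergence in probability under any absolutely continuous law.

We use the following composition rule: *if $F,G\in\mathcal M$ and preimages of null sets under $F$ are null, then $G\circ F\in\mathcal M$.* Indeed, for networks $G_j\to G$ we have $G_j\circ F\to G\circ F$. For networks $F_i\to F$, continuity of $G_j$ gives $G_j\circ F_i\to G_j\circ F$.

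**Step 1: tokenwise shears belong to $\mathcal M$.** All maps in this step act on each token $z$ separately. By Appendix B.2, linear maps of positive determinant are locally uniform limits of networks.

Conjugate $S_\lambda$ by $\operatorname{diag}(1,t,\dots,t)$ and let $t\to\infty$. The uniform limit is $z\mapsto z-e_1c_\lambda(z_1)$, where $c_\lambda$ clips to $[-\lambda,\lambda]$. A further conjugation gives
$$
z\mapsto z-w\,c_\lambda(\langle v,z\rangle)\qquad\text{whenever }\langle w,v\rangle=1.
$$
For $u\perp v$, take $w=v/|v|^2-u/\lambda$ and let $\lambda\to0$. The pointwise limit $z\mapsto z+u\operatorname{sign}\langle v,z\rangle$ lies in $\mathcal M$ and preserves volume.

For $s>0$, apply in order
$$
z_2\mapsto z_2+s\operatorname{sign}z_3,\qquad z_1\mapsto z_1+t\operatorname{sign}z_2,\qquad z_2\mapsto z_2-s\operatorname{sign}z_3,
$$
and then repeat with $-s$ in place of $s$. Almost everywhere, the result is
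$$
z_1\mapsto z_1+2t\operatorname{sign}(z_2)\mathbf 1\{|z_2|>s\}.
$$
Compositions of these maps add odd step functions of $z_2$ to $z_1$. Taking limits and conjugating, we find that $\mathcal M$ contains all shears
$$
z\mapsto z+tu\langle v,z\rangle^m,\qquad u\perp v,\quad m\text{ odd},\quad t\in\mathbb R.\tag{13}
$$

**Step 2: all $B_n$-equivariant fields.** Now let $\mathcal S$ be generated by the $\nu$-incremental rate networks and the maps (13). The generators are diffeomorphisms in $\mathcal M$, so $\overline{\mathcal S}\subseteq\mathcal M$. The corresponding space $\mathcal L$ contains all continuous $O(n)$-equivariant fields and all tokenwise fields $u\langle v,z\rangle^m$ from (13). It is invariant under $GL^+(d)$.

Let $\mathcal A$ be the algebra generated by the sums $\pi_f=\sum_if(z_i)$, where $f$ is a homogeneous polynomial of even degree. These sums determine all moments of $\sum_i(\delta_{z_i}+\delta_{-z_i})$, so they separate $B_n$-orbits. We check that $\mathcal A\mathsf E\subseteq\mathcal L$.

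For $j\in\{2,3\}$ and odd $m$, let $N=r_1^m\partial_j$, with the power taken entrywise. The diagonal field $\Lambda=\sum_i\lambda_i\mathsf E_i$ commutes with $N$ when $\lambda_j=m\lambda_1$. In that case
$$
[N,\langle r_1,r_j\rangle\Lambda]=\Big(\sum_iZ_{1i}^{m+1}\Big)\Lambda\in\mathcal L.
$$
The two hyperplanes $\lambda_2=m\lambda_1$ and $\lambda_3=m\lambda_1$ span all diagonal fields, so the last membership also holds for $\Lambda=\mathsf E$. Powers of linear forms span the homogeneous polynomials. By $GL^+(d)$-invariance, $\pi_f\mathsf E\in\mathcal L$ for every generator $\pi_f$.

Let $h$ be a product of generators. For every sufficiently large $l$, start from $\|Z\|^{2l}\mathsf E$ and apply the first identity in (8) once for each factor. This gives $\|Z\|^{2l}h\mathsf E\in\mathcal L$. Polynomials divisible by a fixed power of $x$ approximate $x/(\delta+x)$ uniformly on each interval $[0,b]$. Hence
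$$
\frac{\|Z\|^2}{\delta+\|Z\|^2}\,h\mathsf E\in\mathcal L .
$$
Letting $\delta\to0$ gives $h\mathsf E\in\mathcal L$.

Let $\mathcal V$ consist of the tokenwise fields $u\langle v,z\rangle^m$ with $u\perp v$ and odd $m\ge3$. They preserve $\mathcal A$. To check the spanning condition, group the nonzero tokens into classes of tokens that are equal up to sign. The space $\operatorname{Fix}(Z)$ is spanned by the matrices whose columns are $\pm u$ on one class, with the corresponding signs, and zero elsewhere.

For generic $v$, the numbers $|\langle v,z_i\rangle|$ are nonzero and distinguish the classes. Interpolation by an odd polynomial with no linear term then produces each of these matrices with $u\perp v$. Two independent generic choices of $v$ give every $u$. Lemma 6 and Lemma 5(2) complete the proof. ∎

**Proof of Corollary 4.** Both targets act tokenwise as $\nabla f$ for an even convex function $f:\mathbb R^d\to\mathbb R$. For the Bayes denoiser, take
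$$
f(z)=\tau^2\log\mathbb E\exp\big((\langle x_1,z\rangle-|x_1|^2/2)/\tau^2\big).
$$
For the second target we use Brenier's theorem [20]. It gives an almost everywhere unique gradient of a convex function that carries $\mathcal N(0,I_d)$ to the law of $x_1$. Both laws are symmetric, so uniqueness allows us to take $f$ even.

Mollify $f$ at scale $\delta$ with an even, nonnegative, compactly supported kernel, and add $\delta|z|^2/2$. The resulting function $f_\delta$ is smooth, even and strongly convex. Also $\nabla f_\delta\to\nabla f$ almost everywhere.

The maps $(1-t)\,\mathrm{id}+t\nabla f_\delta$ form a smooth path of odd diffeomorphisms. Thus the tokenwise map $\nabla f_\delta$ is a $B_n$-equivariant flow, and Theorem 3(b) applies.

After projection onto a fixed ball, convergence in probability becomes convergence in mean square. Both targets are square integrable, so the error due to this projection vanishes as the radius grows. ∎
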